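\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\PM{\mathcal{PM}}
\def\PP{\mathcal{P}}
\def\CC{\mathcal{C}}
\def\EE{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\ind{\mathbf{1}}

\begin{document}
\title{The \texorpdfstring{$k$}{k}-Facility Location Problem Via Chebyshev's Inequality: A Short Bayesian Analysis of the Percentile Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The \texorpdfstring{$k$}{k}-Facility Location Problem Via Chebyshev's Inequality}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Auricchio and Zhang on percentile mechanisms for the $k$-Facility Location Problem ($k$-FLP) on the line.
The theorem states that the Bayesian approximation ratio converges to a quotient of two Wasserstein distances as the number of agents $n$ grows.
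The rate is $O(n^{-1/2})$ if the agents' distribution has a finite moment of order larger than $2$.
The original proof combines projections in the Wasserstein space, convergence results for empirical measures, Bahadur's representation formula, and a uniform integrability argument.
Ours is self-contained and rests on the variance of a binomial count.
It also shows that the expected cost of the mechanism converges at rate $O(n^{-1/2})$ whenever the mean is finite.
As a by-product, we prove that for $k\ge2$ the ratio has this rate if and only if the tails of the distribution are $O(t^{-3/2})$.

\keywords{Bayesian Mechanism Design \and Facility Location Problem \and Percentile Mechanisms.}
\end{abstract}

\section{Introduction}

Mechanism Design studies how to take a collective decision when the relevant data belong to agents who may lie.
A mechanism is \textit{truthful} if lying never helps, and the price of this guarantee is usually measured by the worst ratio between the cost of the mechanism and the optimal cost.
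In the $k$-Facility Location Problem ($k$-FLP), $n$ agents report positions on a line, $k$ facilities are opened, and each agent pays its distance to the nearest one \cite{PT}.
Here the price is prohibitive: for $k\ge3$, every deterministic, anonymous, and truthful mechanism has an unbounded ratio \cite{FT}.

Auricchio and Zhang \cite{AZ} showed that the picture changes when the positions are independent samples of a distribution $\mu$.
They considered the \textit{percentile mechanisms} of Sui, Boutilier, and Sandholm \cite{SBS}, which open the facilities at reports of prescribed ranks.
Their main theorem gives the limit of the ratio between the expected cost of such a mechanism and the expected optimal cost, together with the speed of convergence.
For a suitable choice of the ranks, the limit is $1$.

\subsection{Our Contribution}

We give an elementary proof of this theorem under its original hypotheses.
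Our Theorems~\ref{thm:limit} and~\ref{thm:rate} are Theorems~3 and~4 of \cite{AZ}, and Section~\ref{sec:main} contains their whole proof.

The proof in \cite{AZ} first expresses the cost of each instance as a Wasserstein projection problem.
It then compares the mechanism with its limit through two auxiliary measures, and imports the convergence of empirical measures from \cite{BL}.
Its longest step controls the facilities with Bahadur's representation formula \cite{Bahadur}.
As that formula holds almost surely, its remainder has to be shown to be uniformly integrable, which takes the densities of the order statistics, estimates on binomial coefficients, and a ratio test.

Two observations make these steps unnecessary.
First, the limit cost of the mechanism is exactly the expected cost, for every $n$, of opening the facilities at the quantiles of $\mu$.
We may therefore compare the two placements on the same agents, and no measure needs to be transported.
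Second, a point $t$ lies between a facility and its quantile only if the number of agents to the left of $t$ deviates from its mean.
Chebyshev's inequality bounds the probability of this event, and integrating over $t$ bounds the expected displacement of the facility.
There is no remainder to control.
The variance of the same count also handles the optimal cost.

The shorter argument gives slightly more.
It only needs the agents to be pairwise independent, and it yields the rate for the cost of the mechanism with no moment beyond the first.

The remaining sections draw consequences and are not used in the main proof.
Section~\ref{sec:opt} recovers the optimal percentile mechanism \cite[Theorems~5 and~6]{AZ}.
Section~\ref{sec:tails} determines exactly when the ratio converges at rate $O(n^{-1/2})$.
In particular, it shows that \cite[Theorem~7]{AZ} needs a tail condition that its statement omits.

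\subsection{Related Work}

The closest work is \cite{AZ}, to which the statements of Theorems~\ref{thm:limit}--\ref{thm:opt} are due.
All our comparisons and theorem numbers refer to its arXiv text; we have not examined the proofs in the journal version \cite{AZj}.
The Optimal Transport approach has also been applied to facilities with capacities \cite{AZZ,AZs}.
Tuning the percentiles to a prior was proposed, and tested empirically, in \cite{SBS}.
For recent worst-case results with several facilities, see \cite{AMS,Jia}.

Our tools are classical, and the contribution of Section~\ref{sec:main} is to show that they suffice.
The relation between $k$-point location costs and Wasserstein distances (Lemma~\ref{lem:wass}) and the existence of optimal locations belong to quantization theory \cite{Pollard82,GL}.
Lemma~\ref{lem:opt} follows the idea of \cite[Lemma~1]{AZ}, but writes out the standard pointwise estimate that underlies the result cited there \cite{BGM,BL}.
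Turning an event about a sample quantile into one about a binomial count, as in Lemma~\ref{lem:mech}, is a textbook device \cite[Section~2.3]{Serfling}, and the order of the moments of sample quantiles has long been known \cite{Bickel}.

Section~\ref{sec:tails} is related to the work on clustering under heavy tails \cite{BJL,BJZ}, where it is well known that an outlier can capture a center.
Confining near-optimal centers to a compact set, as we do in the Appendix, goes back to Pollard \cite{Pollard81}.
We are not aware of an earlier statement of Theorem~\ref{thm:tails}.

\section{Preliminaries}

In this section, we recall the model of \cite{AZ}.

\paragraph{The \texorpdfstring{$k$}{k}-Facility Location Problem.}
If the facilities are at $\vec y\in\RR^k$, an agent at $x$ pays $g_{\vec y}(x):=\min_{j\in[k]}|x-y_j|$.
For a profile $\vec x\in\RR^n$, the Social Cost and its optimal value are
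\[
SC(\vec x,\vec y):=\frac1n\sum_{i\in[n]}g_{\vec y}(x_i),
\qquad
SC_{opt}(\vec x):=\min_{\vec y\in\RR^k}SC(\vec x,\vec y).
\]

\paragraph{The Percentile Mechanisms.}
A percentile vector is a vector $\vec v\in(0,1)^k$ with non-decreasing entries.
The mechanism $\PM_{\vec v}$ opens facility $j$ at the $r_j$-th smallest report, where $r_j:=\lfloor(n-1)v_j\rfloor+1$.
It is truthful \cite{SBS}, and we write $SC_{\vec v}(\vec x)$ for its Social Cost.

\paragraph{Bayesian Analysis.}
The positions $\vec X_n=(X_1,\dots,X_n)$ are independent with common law $\mu$.
The Bayesian approximation ratio is
\[
B^{(n)}_{ar}(\PM_{\vec v}):=\frac{\EE[SC_{\vec v}(\vec X_n)]}{\EE[SC_{opt}(\vec X_n)]}.
\]
All the constants below may depend on $\mu$, $k$, and $\vec v$, but not on $n$.

\paragraph{Basic Assumptions.}
We work throughout under the hypotheses of \cite[Theorem~3]{AZ}.
The support of $\mu$ is an interval, on which $\mu$ has a differentiable density that is positive in the interior.
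Moreover, $m:=\int|x|\,d\mu<\infty$.
We write $F$ for the distribution function of $\mu$, and $\vec q$ for the vector of quantiles determined by $F(q_j)=v_j$.
Thus $F'(q_j)>0$ for every $j$.

\paragraph{The Wasserstein Distance.}
The distance $W_1(\alpha,\beta)$ is the least value of $\int|x-y|\,d\pi$ over the couplings $\pi$ of $\alpha$ and $\beta$.
Let $\PP_k(\RR)$ be the set of probability measures supported on at most $k$ points.
Given $y_1\le\dots\le y_k$, set $z_0=-\infty$, $z_k=+\infty$, $z_j=(y_j+y_{j+1})/2$ for $0<j<k$, and
\begin{equation}\label{eq:nu}
\nu_{\vec y}:=\sum_{j\in[k]}\big(F(z_j)-F(z_{j-1})\big)\delta_{y_j}.
\end{equation}
The main theorem involves two measures: $\nu_{Q_{\vec v}}:=\nu_{\vec q}$, and a minimizer $\nu^{(k)}$ of $W_1(\mu,\cdot)$ over $\PP_k(\RR)$.
Section~\ref{sec:main} uses only the value of this infimum, and Theorem~\ref{thm:opt} shows that it is attained.

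\section{The Bayesian Analysis of the Percentile Mechanisms}\label{sec:main}

In this section, we prove the main theorem.
We first read the two Wasserstein distances as expected costs, and then treat the denominator and the numerator of the ratio in turn.

\subsection{The Wasserstein Distances as Expected Costs}

The expected cost of a fixed placement does not depend on $n$.
We denote it, and its infimum, by
\[
\CC(\vec y):=\EE[SC(\vec X_n,\vec y)]=\int g_{\vec y}\,d\mu,
\qquad
\CC^*:=\inf_{\vec y\in\RR^k}\CC(\vec y).
\]

\begin{lemma}\label{lem:wass}
We have $W_1(\mu,\nu_{Q_{\vec v}})=\CC(\vec q)$ and $W_1(\mu,\nu^{(k)})=\CC^*>0$.
\end{lemma}

\begin{proof}
A coupling of $\mu$ with a measure supported on the entries of $\vec y$ moves each $x$ by at least $g_{\vec y}(x)$, so it costs at least $\CC(\vec y)$.
Sending each cell $(z_{j-1},z_j)$ to $y_j$ costs exactly $\CC(\vec y)$ and produces $\nu_{\vec y}$.
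This proves both identities.
Since $F$ is uniformly continuous, there is $\varepsilon>0$ such that every interval of length $2\varepsilon$ has mass at most $\frac1{2k}$.
Then $\mu(g_{\vec y}\ge\varepsilon)\ge\frac12$ for every $\vec y$, so $\CC^*\ge\varepsilon/2$.
\qed
\end{proof}

\subsection{The Limit of the Ratio and its Convergence Rate}

Let $F_n(t):=\frac1n\sum_{i\in[n]}\ind_{\{X_i\le t\}}$ and $\sigma(t):=\sqrt{F(t)(1-F(t))}$.
The count $nF_n(t)$ is binomial, hence
\begin{equation}\label{eq:var}
\EE\big[(F_n(t)-F(t))^2\big]=\frac{\sigma^2(t)}{n}.
\end{equation}
Notice that $\int\sigma^2\,dt\le\int_{-\infty}^0F\,dt+\int_0^\infty(1-F)\,dt=m$.

\begin{lemma}\label{lem:opt}
We have $\EE[SC_{opt}(\vec X_n)]\to\CC^*$.
If $\int|x|^{2+\delta}d\mu<\infty$ for some $\delta>0$, the error is $O(n^{-1/2})$.
\end{lemma}

\begin{proof}
The function $g_{\vec y}$ is piecewise linear with slopes $\pm1$, and
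$g_{\vec y}(x)-g_{\vec y}(x')=\int g_{\vec y}'(t)(\ind_{\{x'\le t\}}-\ind_{\{x\le t\}})\,dt$.
Average $x$ over the agents and $x'$ over $\mu$.
Fubini's theorem applies because $m<\infty$, and it gives
\begin{equation}\label{eq:parts}
SC(\vec X_n,\vec y)-\CC(\vec y)=\int g_{\vec y}'\,(F-F_n)\,dt\qquad\text{for all }\vec y\in\RR^k.
\end{equation}
Thus $|SC_{opt}(\vec X_n)-\CC^*|\le\int|F_n-F|\,dt$.
Now $\EE|F_n(t)-F(t)|$ is at most $\sigma(t)/\sqrt n$ by \eqref{eq:var}.
By the triangle inequality, it is also at most $\EE|\ind_{\{X_1\le t\}}-F(t)|=2\sigma^2(t)$.
Therefore
\[
\big|\EE[SC_{opt}(\vec X_n)]-\CC^*\big|\le\int\min\Big\{\frac{\sigma(t)}{\sqrt n},\,2\sigma^2(t)\Big\}\,dt,
\]
which tends to $0$ by dominated convergence.
Under the moment condition, Markov's inequality gives $\sigma^2(t)\le\Prob(|X_1|\ge|t|)=O(|t|^{-2-\delta})$.
Then $\sigma$ is integrable and the bound is $O(n^{-1/2})$.
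\qed
\end{proof}

The next lemma is the step that replaces Bahadur's formula.

\begin{lemma}\label{lem:mech}
For every percentile vector $\vec v$, we have $\EE[SC_{\vec v}(\vec X_n)]=\CC(\vec q)+O(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\vec Y$ be the output of the mechanism.
Moving the facilities from $\vec q$ to $\vec Y$ changes the cost of each agent by at most $\sum_j|Y_j-q_j|$, so
\[
\big|\EE[SC_{\vec v}(\vec X_n)]-\CC(\vec q)\big|\le\sum_{j\in[k]}\EE|Y_j-q_j|.
\]
Fix $j$ and drop it from the notation.
Since $F$ is monotone and $F'(q)>0$, there is $\kappa>0$ such that
$|F(t)-v|\ge2\kappa\min\{1,|t-q|\}$ for every $t\in\RR$.

Let $J$ be the open interval with endpoints $Y$ and $q$, and let $t\in J$.
If $q<t<Y$, then $F_n(t)\le\frac{r-1}n\le v\le F(t)$.
If $Y<t<q$, then $F(t)\le v$ and $F_n(t)\ge\frac rn\ge v-\frac1n$.
In both cases, provided that $n\ge\kappa^{-2}$ and $|t-q|\ge n^{-1/2}$,
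\[
|F_n(t)-F(t)|\ge|F(t)-v|-\frac1n\ge\kappa\min\{1,|t-q|\}.
\]
For such $n$ and $t$, Chebyshev's inequality, \eqref{eq:var}, and $\sigma\le1$ give
\[
\Prob(t\in J)\le\frac{\sigma^2(t)}{\kappa^2n\min\{1,|t-q|^2\}}\le\frac{\sigma^2(t)+|t-q|^{-2}}{\kappa^2n}.
\]
The remaining values of $t$ form an interval of length $2n^{-1/2}$.
Hence
\[
\EE|Y-q|=\int\Prob(t\in J)\,dt\le\frac2{\sqrt n}+\frac{m+2\sqrt n}{\kappa^2n},
\]
which is $O(n^{-1/2})$.
\qed
\end{proof}

It remains to divide the two estimates.

\begin{theorem}\label{thm:limit}
For every percentile vector $\vec v\in(0,1)^k$, we have
\[
\lim_{n\to\infty}B^{(n)}_{ar}(\PM_{\vec v})=\frac{W_1(\mu,\nu_{Q_{\vec v}})}{W_1(\mu,\nu^{(k)})}=:B_{\vec v}.
\]
\end{theorem}

\begin{proof}
The numerator tends to $\CC(\vec q)$ by Lemma~\ref{lem:mech}, and the denominator tends to $\CC^*$ by Lemma~\ref{lem:opt}.
By Lemma~\ref{lem:wass}, $\CC^*>0$ and $\CC(\vec q)/\CC^*=B_{\vec v}$.
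\qed
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that $\mu$ has compact support or, more generally, that $\int|x|^{2+\delta}d\mu<\infty$ for some $\delta>0$.
Then, for every percentile vector $\vec v\in(0,1)^k$, there is $K>0$ such that
\[
\big|B^{(n)}_{ar}(\PM_{\vec v})-B_{\vec v}\big|\le\frac K{\sqrt n}\qquad\text{for all }n>k.
\]
\end{theorem}

\begin{proof}
For $n>k$ the ratio is finite.
Indeed, $SC_{\vec v}(\vec X_n)\le2\max_i|X_i|$ is integrable, and $SC_{opt}(\vec X_n)>0$ almost surely because the positions are distinct.
As $\CC(\vec q)=B_{\vec v}\,\CC^*$, we have
\begin{equation}\label{eq:ratio}
B^{(n)}_{ar}(\PM_{\vec v})-B_{\vec v}
=\frac{\EE[SC_{\vec v}(\vec X_n)]-\CC(\vec q)+B_{\vec v}\big(\CC^*-\EE[SC_{opt}(\vec X_n)]\big)}{\EE[SC_{opt}(\vec X_n)]}.
\end{equation}
By Lemmas~\ref{lem:wass}--\ref{lem:mech}, the numerator is $O(n^{-1/2})$ and the denominator has a positive limit.
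Enlarging $K$ covers the finitely many remaining $n>k$.
\qed
\end{proof}

\begin{remark}
Independence was used only for \eqref{eq:var} and to ensure that the positions are distinct.
Both theorems therefore hold for pairwise independent agents.
Of the regularity of $\mu$, we used only that $F$ is continuous and has a positive derivative at $q_1,\dots,q_k$.
\end{remark}

\section{The Optimal Percentile Mechanism}\label{sec:opt}

Since $B_{\vec v}=\CC(\vec q)/\CC^*$, a percentile mechanism is asymptotically optimal exactly when its quantiles minimize $\CC$.
By the proof of Lemma~\ref{lem:wass}, the minimizers of $\CC$ are the supports of the measures $\nu^{(k)}$.
We only have to check that they exist and are quantiles of levels in $(0,1)$.
The median argument below is that of \cite[Theorem~6]{AZ}.

\begin{theorem}\label{thm:opt}
The function $\CC$ has a minimizer.
With $z_j$ as in \eqref{eq:nu}, every minimizer $y_1\le\dots\le y_k$ satisfies
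\begin{equation}\label{eq:system}
2F(y_j)=F(z_{j-1})+F(z_j),\qquad j\in[k].
\end{equation}
The vector $\vec v_\mu:=(F(y_1),\dots,F(y_k))$ lies in $(0,1)^k$, and $B^{(n)}_{ar}(\PM_{\vec v_\mu})\to1$.
Under the hypothesis of Theorem~\ref{thm:rate}, $B^{(n)}_{ar}(\PM_{\vec v_\mu})\le1+K/\sqrt n$ for all $n>k$.
\end{theorem}

\begin{proof}
Allow facilities at $\pm\infty$, at infinite distance from every agent.
By Fatou's lemma, $\CC$ is lower semicontinuous on the compact set $[-\infty,+\infty]^k$, so it attains its minimum there.
At a minimizer $\vec y$, no facility can be removed at no cost: otherwise, moving it to an unoccupied point of the support would strictly decrease $\CC$.
Hence the $y_j$ are finite and distinct, and $F(z_{j-1})<F(z_j)$ for every $j$.

Each $y_j$ minimizes $s\mapsto\int_{z_{j-1}}^{z_j}|x-s|\,d\mu$, or else moving it would decrease $\CC$.
So $y_j$ is a median of its cell, which is \eqref{eq:system}.
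It follows that $0<F(y_j)<1$, so $\vec v_\mu$ is a percentile vector whose vector of quantiles is $\vec y$.
Thus $B_{\vec v_\mu}=1$, and Theorems~\ref{thm:limit} and~\ref{thm:rate} apply.
\qed
\end{proof}

\section{The Convergence Rate under Heavy Tails}\label{sec:tails}

Lemma~\ref{lem:mech} needs only a finite mean, so any slower convergence must come from the optimal cost.
If $k=1$, the mechanism with $v_1=\frac12$ is optimal on every profile.
Lemma~\ref{lem:mech} then covers the denominator too, and the rate is always $O(n^{-1/2})$.
If $k\ge2$, the optimum can devote a facility to a single distant agent, and this determines the exact condition.
Let $\tau(t):=\Prob(|X_1|>t)$.

\begin{theorem}\label{thm:tails}
Let $k\ge2$ and let $\vec v\in(0,1)^k$ be a percentile vector.
Then $|B^{(n)}_{ar}(\PM_{\vec v})-B_{\vec v}|=O(n^{-1/2})$ if and only if $\tau(t)=O(t^{-3/2})$ as $t\to\infty$.
\end{theorem}

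\begin{proof}
Fix a minimizer $\vec y^*$ of $\CC$ and set $G_n:=SC(\vec X_n,\vec y^*)-SC_{opt}(\vec X_n)\ge0$, so that $\EE[G_n]=\CC^*-\EE[SC_{opt}(\vec X_n)]$.
By \eqref{eq:ratio}, Lemma~\ref{lem:mech}, and $B_{\vec v}\ge1$, the ratio has the stated rate if and only if $\EE[G_n]=O(n^{-1/2})$.

Let $b:=\max_j|y_j^*|$ and $M_n:=\max_i|X_i|$.
Then $SC(\vec X_n,\vec y^*)\ge\frac1n\sum_i|X_i|-b$.
Opening one facility at $0$ and another at the agent farthest from $0$ gives $SC_{opt}(\vec X_n)\le\frac1n\sum_i|X_i|-\frac{M_n}n$.
Hence $G_n\ge\frac{M_n}n-b$ and, as $G_n\ge0$,
\begin{equation}\label{eq:lower}
\EE[G_n]\ge\Prob\big(M_n>(b+1)n\big)\ge1-e^{-n\tau((b+1)n)}.
\end{equation}
If $\EE[G_n]=O(n^{-1/2})$, this forces $\tau((b+1)n)=O(n^{-3/2})$, and so $\tau(t)=O(t^{-3/2})$ by monotonicity.
The converse is Lemma~\ref{lem:upper} in Appendix~\ref{app}.
\qed
\end{proof}

\begin{example}
The density $\frac54(1+x)^{-9/4}$ on $[0,\infty)$ satisfies the basic assumptions, with $m=4$ and $\tau(t)=(1+t)^{-5/4}$.
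For $k\ge2$, \eqref{eq:ratio}, \eqref{eq:lower}, and Lemma~\ref{lem:mech} show that $B^{(n)}_{ar}(\PM_{\vec v_\mu})-1$ is at least a positive multiple of $n^{-1/4}$ for large $n$.
Thus a finite mean does not suffice for the bound $1+K/\sqrt n$ of \cite[Theorem~7]{AZ}.
The proof given there invokes \cite[Theorem~4]{AZ}, and under the hypothesis of that theorem the bound is part of Theorem~\ref{thm:opt}.
\end{example}

\section{Conclusion and Future Works}

In this paper, we derived the limit and the convergence rate of the Bayesian approximation ratio of the percentile mechanisms from the variance of the number of agents to the left of a point.
Treating the mechanism separately from the optimum also revealed the exact tail condition for the rate $O(n^{-1/2})$.

Since the main proof depends on the joint law of the agents essentially through \eqref{eq:var}, it is natural to try it on weakly correlated populations.
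It would also be interesting to know whether it shortens the analysis of the capacitated models in \cite{AZZ,AZs}.

\appendix

\section{The Optimal Cost under Heavy Tails}\label{app}

In this appendix, we complete the proof of Theorem~\ref{thm:tails}, whose notation we keep.

\begin{lemma}\label{lem:upper}
If $\tau(t)=O(t^{-3/2})$, then $\EE[G_n]=O(n^{-1/2})$.
\end{lemma}

\begin{proof}
The points of $[-\infty,+\infty]^k$ with an infinite entry form a compact set, which contains no minimizer of $\CC$ by the proof of Theorem~\ref{thm:opt}.
By lower semicontinuity, there is $\eta>0$ such that $\{\CC\le\CC^*+\eta\}$ is a compact subset of $\RR^k$.
Choose $R>0$ so large that this set lies in $[-R,R]^k$ and that the variables $Z_i:=(|X_i|-R)_+$ have mean $a\le\eta/8$.
Let $I_n:=\int_{-R}^R|F_n-F|\,dt$, and let a bar denote the average over the agents.

By \eqref{eq:parts}, for every $\vec y\in\RR^k$,
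\[
SC(\vec X_n,\vec y^*)-SC(\vec X_n,\vec y)=\CC^*-\CC(\vec y)+\int(g'_{\vec y^*}-g'_{\vec y})(F-F_n)\,dt.
\]
If $\vec y\in[-R,R]^k$, the two derivatives agree outside $[-R,R]$, so the right-hand side is at most $2I_n$.
Otherwise $\CC^*-\CC(\vec y)<-\eta$.
Bounding $|F_n-F|$ by $F_n+F$ for $t<-R$, and by $(1-F_n)+(1-F)$ for $t>R$, gives $\int_{|t|>R}|F_n-F|\,dt\le\bar Z+a$.
In this case the right-hand side is at most $2I_n+2(\bar Z+a)-\eta$.
Since $a\le\eta/8$, the two cases yield
\[
G_n\le2I_n+2\big(\bar Z-a-\eta/4\big)_+.
\]

Set $T_i:=\min\{Z_i,n\}$.
From $\EE[\bar T]\le a$ and $(s-\eta/4)_+\le s^2/\eta$, we get
\[
\big(\bar Z-a-\eta/4\big)_+\le(\bar Z-\bar T)+\frac{(\bar T-\EE[\bar T])^2}{\eta}.
\]
We have $\EE[I_n]\le R/\sqrt n$ by \eqref{eq:var}, $\mathrm{Var}(\bar T)\le\EE[T_1^2]/n$, and $\Prob(Z_1>t)\le\tau(t)$ for $t>0$.
Therefore
\[
\EE[G_n]\le\frac{2R}{\sqrt n}+2\int_n^\infty\tau(t)\,dt+\frac4{\eta n}\int_0^nt\,\tau(t)\,dt.
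\]
When $\tau(t)=O(t^{-3/2})$, each of the three terms is $O(n^{-1/2})$.
\qed
\end{proof}

\end{document}
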